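# Error Bounds for Loopy Belief Propagation at Any Temperature on Networks with Small Loop Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loopy belief propagation (LBP) is often accurate on networks that have many short loops and lie far outside Dobrushin's condition. We give error bounds for such networks. Consider an arbitrary factor graph with a finite state space and bounded potentials of bounded order, which are either deterministic or independently random. Weight each factor by the size of the mean of its potential plus its mean square. Assume that the weights at each node sum to at most $L$, where $L$ need not be small. We prove that the exact marginal equals the average belief after $n$ iterations started from a Gibbs sample, up to a mean square error $C\Lambda$. Here $\Lambda$ is the total weight of the short loops near the node, and $C$ depends on $n$ and on the above bounds but not on the graph or its degrees. For posterior distributions with independent priors and data drawn from the model, the root mean square error of LBP is at most the boundary influence on the computation tree plus $C\sqrt\Lambda$. In particular, for binary synchronization with a positive fraction of observed nodes and any fixed signal-to-noise ratio, LBP is asymptotically exact on all graphs as first the degree and then $n$ grow.

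## 1 Introduction

Belief propagation computes the marginal probabilities of a probabilistic network without loops [17]. On a network with loops the same iteration, called loopy belief propagation (LBP), gives approximations called beliefs. The experiments of Murphy *et al.* [15] suggested that beliefs tend to be accurate when the iteration converges.

Weiss [20] described LBP as exact inference on a computation tree, and Tatikonda and Jordan [19] connected its convergence with the absence of a phase transition on that tree. Taga and Mase [18] turned to accuracy. They compared the Gibbs measures of the network and of the tree by Dobrushin's method, and found their bound informative roughly where Dobrushin's condition holds. Ihler [11] and Mooij and Kappen [14] later gave other bounds for general graphs. Recent cluster expansions control the error when loop terms decay fast enough [12].

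These methods estimate influences in absolute value, which is costly in statistical problems. Suppose that a node takes part in $d$ noisy measurements, each with correlation $\beta/\sqrt d$. The information at the node is then of order $\beta^2$, but the strengths of its interactions add up to $\beta\sqrt d$.

Accuracy beyond such conditions is known mainly for two kinds of graphs. On locally tree-like graphs one can condition on the boundary of a ball [7, 13, 21], and on random graphs there are decompositions into Bethe states [6]. On the complete graph, the mean-field equations and their iteration have been justified at high temperature or under overlap concentration [1, 4, 5]. Bayesian models on complete and block-structured graphs are treated in [8, 16]. A hypercube or a high-dimensional lattice is of neither kind.

In this paper we compare the network with its computation tree on an arbitrary factor graph. The potentials must be bounded and independent, with bounded total weight at each node. No high-temperature condition is imposed. Girth is replaced by a *loop weight* $\Lambda$, which in the example above is $O(1/d)$ on every simple graph. We prove the following.

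1. The exact marginal is the average of the beliefs obtained by starting LBP from a Gibbs sample, up to a mean square error $C\Lambda$ (Theorem 1). So if LBP forgets its initial messages within $n$ steps, it is accurate up to this term (Corollary 1).
2. Suppose the hidden variables are independent and the data come from the model. Then it suffices that the *true* states on the boundary of the computation tree have little influence on its root (Theorem 2).
3. For binary synchronization with a positive fraction of observed nodes, this condition holds at every signal-to-noise ratio (Theorem 3).

The constant $C$ depends on the number $n$ of iterations, so in asymptotic statements $\Lambda\to0$ is taken before $n\to\infty$.

The main step is an identity that expresses the deviation of a spin from its belief through single-site Gibbs equations. It is in the spirit of Stein's method, which Chatterjee [4] applied to spin glasses. We combine it with approximate integration by parts, as used by Carmona and Hu [3].

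Section 2 fixes notation. Section 3 defines the loop weight and proves moment estimates. Section 4 contains the error bounds, Sect. 5 applies them to Ising models, and Sect. 6 discusses their limits.

## 2 LBP Algorithm and Computation Trees

Let $V$ be a finite set of nodes and $E$ a state space with $q$ elements. There are finitely many factors $A$. Each has a scope of between $2$ and $k$ nodes, also written $A$. The factor graph $G$ joins each factor to the nodes of its scope. We consider

$$p(x)=\frac1Z\prod_{j\in V}\phi_j(x_j)\prod_A\phi_A(x_A),\qquad \phi_A=e^{\Phi_A}. \tag{1}$$

The functions $\phi_j\ge0$ are arbitrary but not identically zero, so exactly observed nodes are allowed. We write $p_i$ for the marginal at $i$ and $\langle\cdot\rangle$ for the average over $x\sim p$. The Euclidean norm is $|\cdot|$ and the maximum norm is $\|\cdot\|$. For a probability vector $\nu$ we write $\nu(g)=\nu\cdot g$.

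For $h\in\mathbb R^E$ let $\sigma_j(h)$ be the probability vector proportional to $\phi_je^h$. Every derivative of $\sigma_j$ is a universal polynomial in $\sigma_j$, and is therefore bounded independently of $\phi_j$. The parallel LBP updates and the beliefs are

$$m^{(t)}_{A\to j}(a)=\sum_{z\in E^{A\setminus j}}\phi_A(a,z)\prod_{l\in A\setminus j}\mu^{(t)}_{l\to A}(z_l),$$

$$\mu^{(t+1)}_{j\to A}=\sigma_j\Big(\sum_{B\ni j,\,B\ne A}\log m^{(t)}_{B\to j}\Big),\qquad b^{(t+1)}_j=\sigma_j\Big(\sum_{B\ni j}\log m^{(t)}_{B\to j}\Big).$$

For a configuration $x$, let $b_i^{(t)}[x]$ be the belief obtained from the initial messages $\mu^{(0)}_{j\to A}=\delta_{x_j}$. We set $b_i^{(0)}[x]=\delta_{x_i}$.

Fix a node $i$ and $n\ge1$. The vertices of the *computation tree* $T$ are the non-backtracking walks in $G$ that start at $i$ and pass through at most $n$ factors. The *label* $\ell(u)$ of a vertex $u$ is the endpoint of the walk, and its *depth* is the number of factors passed. We write $v,c$ for variable vertices and $\alpha$ for factor vertices. Each vertex inherits the functions attached to its label.

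Let $\xi$ assign a state to every variable vertex, and let $t\le n$. Put $\mu_v=\delta_{\xi_v}$ at depth $t$, and proceed towards the root by

$$m_\alpha(a)=\sum_z\phi_\alpha(a,z)\prod_{c\text{ child of }\alpha}\mu_c(z_c),\qquad \mu_v=\sigma_v\Big(\sum_{\alpha\text{ child of }v}\log m_\alpha\Big). \tag{2}$$

Call the value at the root $b^{(t)}[\xi]$. For $\xi=x\circ\ell$ it equals $b_i^{(t)}[x]$. We shall often use that $\Phi_\alpha=0$ implies $m_\alpha\equiv1$.

The conditional law of $x_j$ given the other spins is $\gamma_j(\cdot|x)=\sigma_j\big(\sum_{A\ni j}\Phi_A(\cdot,x_{A\setminus j})\big)$. If a vector $g\in\mathbb R^E$ depends on $x$ but not on $x_j$, the single-site DLR equation gives

$$\big\langle(\delta_{x_j}-\gamma_j(\cdot|x))\cdot g\big\rangle=0. \tag{3}$$

## 3 Gibbs Measures with Independent Potentials

We fix the $\phi_j$ and make the following assumption. Expectation over the potentials is written $\mathbb E$.

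**(H)** The $\Phi_A$ are independent, $\|\Phi_A\|\le M$, and there are weights $w_A$ with

$$\|\mathbb E\Phi_A\|+\mathbb E\|\Phi_A\|^2\le w_A,\qquad \sum_{A\ni j}w_A\le L\quad(j\in V).$$

Deterministic networks are included, with $w_A$ of order $\|\Phi_A\|$. A centred random potential has weight of order $\mathbb E\|\Phi_A\|^2$. Unless stated otherwise, $C$ denotes constants depending only on $n,q,k,M,L$.

For a set $S$ of factors put $w(S)=\prod_{A\in S}w_A$. Consider the subgraph of $G$ formed by these factors and their nodes. Call $S$ *rooted* if this subgraph is connected and contains $i$, and *looped* if it also contains a cycle. The *loop weight* at $i$ is

$$\Lambda_i=\sum_{S\text{ looped},\ |S|\le 2n}w(S). \tag{4}$$

It vanishes if $G$ has no cycle with at most $2n$ factors.

Let $\mathcal P$ be the set of ordered pairs of distinct vertices of $T$ with the same label. For $\pi\in\mathcal P$, let $S(\pi)$ be the set of labels of the factor vertices on the two paths from the root, endpoints included.

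**Proposition 1.** *We have*

$$\sum_{\pi\in\mathcal P}w(S(\pi))\le C\Lambda_i,\qquad \sum_{\pi,\pi'\in\mathcal P}w(S(\pi)\cup S(\pi'))\le C\Lambda_i,\qquad \Lambda_i\le C\max_{j\ne l}\sum_{A\ni j,l}w_A .$$

*Proof.* In a tree, a non-backtracking walk is determined by its endpoints. Hence each $S(\pi)$ is looped, and it has at most $2n$ elements. At most $C$ vertices of $T$ are walks that use only factors from a given set of at most $4n$ factors. This proves the first bound.

A rooted set $S'\supset S$ with $|S'|\le4n$ arises from a rooted set $S$ by adding factors one at a time, each through one of at most $C$ nodes already reached. Summing over each choice costs at most $CL$. Thus $\sum_{S'}w(S')\le Cw(S)$, which gives the second bound.

Finally, build a looped set from the node $i$ in the same way. Some factor must contain two nodes already reached, since otherwise the subgraph is a tree. The sum over that factor is at most $C\max_{j\ne l}\sum_{A\ni j,l}w_A$. □

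We next prove moment estimates that do not depend on the degrees. For use in Theorem 2 we work a little more generally.

Let $\omega_e$ be finitely many independent random vectors of dimension at most $C$, with entries in $[-M,M]$ and weights $w_e\ge\|\mathbb E\omega_e\|+\mathbb E\|\omega_e\|^2$. Let $x$ range over a finite set, with a law $p$ that is smooth in $\omega$. We require $|\partial p(x)|\le C_r\,p(x)$ for every partial derivative $\partial$ of order $r$.

The main case is $\omega_A=\Phi_A$ with $p$ given by (1). There the requirement follows by iterating

$$\partial p(x)/\partial\Phi_A(z)=p(x)\big(1_{\{x_A=z\}}-\langle1_{\{x_A=z\}}\rangle\big).$$

In the only other case we need, $x$ takes a single value.

For a set $J$ of indices, $\mathbb E_J$ denotes expectation with the vectors $\omega_e$, $e\in J$, *frozen* at arbitrary values in their cubes. A function $f(\omega,x)$, smooth in $\omega$, is *tame of order $r$* if

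$$\mathbb E_J\langle|\partial f|^\kappa\rangle\le C(r,|J|,\kappa)$$

for all $\kappa\ge1$, all $J$ and all partial derivatives of order at most $r$, including order zero. It is *tame* if it is tame of every order. The word always refers to a family of functions, and the bounds may depend only on the displayed arguments and on $n,q,k,M,L$. Vectors and matrices are tame if their entries are.

Coordinates of $\omega$ and bounded functions of $x$ alone are tame. By the Leibniz rule, the chain rule and Hölder's inequality, tameness is preserved by:

- sums and products of boundedly many terms;
- differentiation;
- composition with maps whose derivatives of every order are bounded;
- the operation $f\mapsto\langle f\rangle$.

A *star* is a set $I$ of indices with $\sum_{e\in I}w_e\le C$. For a star put $W=\sum_{e\in I}\|\omega_e\|^2$. Since $e^{\kappa\|\omega_e\|^2}\le1+C(\kappa)\|\omega_e\|^2$, independence gives

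$$\mathbb E_J\,e^{\kappa W}\le C(|J|,\kappa). \tag{5}$$

**Proposition 2.** *Let $f$ be tame and let $S$ be disjoint from $J$. Suppose that $f=0$ whenever $\omega_e=0$ for some $e\in S$. Then $|\mathbb E_J\langle f\rangle|\le C(|S|,|J|)\,w(S)$.*

*Proof.* Put $H(\omega_S)=\mathbb E_{J\cup S}\langle f\rangle$. Its derivatives of every order are bounded, because $\langle f\rangle$ is tame. For a function $h$ of $\omega_e$, Taylor's formula gives

$$\mathbb Eh(\omega_e)-h(0)=\nabla h(0)\cdot\mathbb E\omega_e+\mathbb E\int_0^1(1-s)\,\omega_e^{\mathsf T}\nabla^2h(s\omega_e)\,\omega_e\,ds .$$

So the functional $h\mapsto\mathbb Eh-h(0)$ integrates first and second derivatives of $h$ against signed measures of total mass at most $Cw_e$. Apply these functionals to $H$ for all $e\in S$. The result is at most $C(|S|,|J|)w(S)$ in absolute value. It equals $\mathbb EH$, since $H$ vanishes when any of its arguments does. □

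**Proposition 3.** *Let $I$ be a star. If the $f_e$, $e\in I$, are tame and $f_e=0$ when $\omega_e=0$, then $\sum_{e\in I}f_e$ is tame.*

*Proof.* Fix $\partial$, $J$ and an even integer $\kappa$, and let constants depend on them. Boundedly many indices $e$ are frozen or are differentiated by $\partial$. Their terms have bounded moments. For every other $e$, the function $\partial f_e$ is tame and vanishes at $\omega_e=0$. Proposition 2 gives

$$|\mathbb E_J\langle\partial f_{e_1}\cdots\partial f_{e_\kappa}\rangle|\le C\,w(\{e_1,\dots,e_\kappa\}).$$

Group the tuples by their pattern of equal indices. A pattern with $s$ distinct indices contributes at most $C(\sum_Iw_e)^s$. □

Suppose now that each potential on $T$ is a block of coordinates of some $\omega_e$. Suppose also that the children of each variable vertex use distinct vectors, which form a star. This holds under (H). Then **all messages in (2) are tame**, provided the initial messages do not depend on $\omega$.

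Indeed, $\log m_\alpha$ is a smooth function of $\Phi_\alpha$ and the incoming messages, with $m_\alpha\ge e^{-M}$, and it vanishes at $\Phi_\alpha=0$. So we can apply Proposition 3 and compose with $\sigma_v$, one level at a time.

We also need averages over the states of all neighbours of a vertex.

**Proposition 4.** *Let $I$ be a star and let $P_e$, $e\in I$, be tame probability vectors on sets of size at most $C$. Let $U_e(z)\in\mathbb R^E$ have coordinates of $\omega_e$ as its entries. Let $h$ be a tame vector, and let $F$ be bounded with bounded derivatives of every order. Then*

$$\Psi(I,F,h)=\sum_{(z_e)}\prod_{e\in I}P_e(z_e)\;F\Big(h+\sum_{e\in I}U_e(z_e)\Big)$$

*is tame.*

*Proof.* We show by induction on $r$ that all such families are tame of order $r$. The case $r=0$ holds because $F$ is bounded. For a first-order derivative $\partial$,

$$\begin{aligned}\partial\Psi={}&\partial h\cdot\Psi(I,\nabla F,h)+\sum_{e,z}P_e(z)\,\partial U_e(z)\cdot\Psi(I\setminus e,\nabla F,h+U_e(z))\\&+\sum_{e,z}\partial P_e(z)\,\Psi(I\setminus e,F,h+U_e(z)).\end{aligned}$$

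At most one $e$ contributes to the first sum. So the first line is tame of order $r$ by induction. For the last sum we use, with $U=U_e(z)$,

$$\Psi(I\setminus e,F,h+U)=\Psi(I\setminus e,F,h)+U\cdot\Psi(I\setminus e,\nabla F,h)+\int_0^1(1-s)\,U^{\mathsf T}\Psi(I\setminus e,\nabla^2F,h+sU)\,U\,ds,$$

$$\Psi(I\setminus e,\nabla F,h)=\Psi(I,\nabla F,h)-\sum_{z'}P_e(z')\int_0^1\Psi(I\setminus e,\nabla^2F,h+sU_e(z'))\,U_e(z')\,ds .$$

Since $\sum_z\partial P_e(z)=0$, the last sum becomes

$$\Big(\sum_{e,z}\partial P_e(z)\,U_e(z)\Big)\cdot\Psi(I,\nabla F,h)+\sum_eQ_e .$$

Here $Q_e$ is a quadratic form in $\omega_e$ whose coefficients are tame of order $r$. The bracket is tame by Proposition 3.

It remains to treat $\sum_eQ_e$. Take a derivative of order at most $r$, and set aside the boundedly many indices that are frozen or differentiated. The rest is bounded by $\sum_e\|\omega_e\|^2N_e$, where the $N_e\ge0$ have bounded moments even when one more vector is frozen. By Jensen's inequality,

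$$\Big(\sum_e\|\omega_e\|^2N_e\Big)^\kappa\le\sum_e\|\omega_e\|^2\,W^{\kappa-1}N_e^\kappa .$$

Condition on $\omega_e$, and use (5) and the Cauchy–Schwarz inequality. The term with index $e$ then has expectation at most a constant times $w_e$, so the sum is bounded. Thus $\Psi$ is tame of order $r+1$. □

## 4 Comparison of Marginal Probabilities with Beliefs

We assume (H). The next proposition gives the identity announced in the introduction.

**Proposition 5.** *Let $t\le n$. Let $f$ be either a fixed vector with $|f|\le1$ or the vector $b^{(n)}[\xi]$. There are vectors $g_v[\xi]\in\mathbb R^E$, indexed by the variable vertices of depth less than $t$, such that for $\xi=x\circ\ell$*

$$(\delta_{x_i}-b_i^{(t)}[x])\cdot f=\sum_v\big(\delta_{x_{\ell(v)}}-\gamma_{\ell(v)}(\cdot|x)\big)\cdot g_v[\xi]. \tag{6}$$

*They are defined for every $\xi$ and have the following properties.*

(i) *The vector $g_v[\xi]$ does not depend on $\xi_v$.*

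(ii) *If $\Phi_\alpha=0$, then $g_v=0$ for all $v$ below $\alpha$, and no $g_v$ depends on the states below $\alpha$.*

(iii) *The functions $g_v[\xi(x)]$ are tame, uniformly over $v$ and over all maps $x\mapsto\xi(x)$.*

*Proof.* Fix $\xi$ and take the messages (2) started at depth $t$. For a variable vertex $v$, let $h_v(a)$ be the potential of its parent factor when $v$ has state $a$ and the other neighbours of that factor have their states in $\xi$. At the root put $h_v=0$. Define

$$\nu_v\propto\mu_ve^{h_v},\qquad R_v(f)=f(\xi_v)-\nu_v(f).$$

The left side of (6) is $R_v(f)$ at the root, and $R_v=0$ at depth $t$.

Let $v$ have depth less than $t$. Below, $\alpha$ runs over the children of $v$, and $z_\alpha$ denotes states of the children of $\alpha$. Put

$$\gamma_v(\cdot|z)=\sigma_v\Big(h_v+\sum_\alpha\Phi_\alpha(\cdot,z_\alpha)\Big).$$

For $\xi=x\circ\ell$ we have $\gamma_v(\cdot|\xi)=\gamma_{\ell(v)}(\cdot|x)$. Given a vector $f_v$, we shall construct $g_v$ and vectors $f_c$ at the grandchildren $c$ of $v$ such that

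$$R_v(f_v)=g_v(\xi_v)-\gamma_v(g_v|\xi)+\sum_cR_c(f_c). \tag{7}$$

Starting with $f$ at the root and summing (7) over $v$ then gives (6).

*Construction of $g_v$.* Define

$$P_\alpha(z_\alpha|a)=\frac{\phi_\alpha(a,z_\alpha)\prod_{c\text{ child of }\alpha}\mu_c(z_c)}{m_\alpha(a)},\qquad P(z|a)=\prod_\alpha P_\alpha(z_\alpha|a),$$

$$Kg(a)=\sum_zP(z|a)\,\gamma_v(g|z).$$

Under the joint law $\nu_v(a)P(z|a)$, the conditional law of $a$ given $z$ is $\gamma_v(\cdot|z)$. Hence $\nu_vK=\nu_v$.

We claim that $1-K$ is invertible modulo constants. Fix states $a,a'$ and put

$$\psi(s)=\log\sum_{z_\alpha}e^{(1-s)\Phi_\alpha(a,z_\alpha)+s\Phi_\alpha(a',z_\alpha)}\prod_{c\text{ child of }\alpha}\mu_c(z_c).$$

Then $0\le\psi''\le4\|\Phi_\alpha\|^2$, so

$$\sum_{z_\alpha}\sqrt{P_\alpha(z_\alpha|a)P_\alpha(z_\alpha|a')}=e^{\psi(1/2)-(\psi(0)+\psi(1))/2}\ge e^{-\|\Phi_\alpha\|^2/2}.$$

Multiply over $\alpha$ and apply the Cauchy–Schwarz inequality. With $W=\sum_\alpha\|\Phi_\alpha\|^2$, this gives

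$$\sum_z\min\{P(z|a),P(z|a')\}\ge\tfrac12e^{-W}.$$

Thus $K$ contracts the oscillation $\max g-\min g$ by the factor $1-\frac12e^{-W}$. Modulo constants, $1-K$ has an inverse of norm at most $2e^W$.

Fix a state $o$. Let $g_v$ be the unique vector with $g_v(o)=0$ for which $g_v-Kg_v-f_v$ is constant. Applying $\nu_v$ shows that the constant is $-\nu_v(f_v)$. Therefore

$$R_v(f_v)=\big[g_v(\xi_v)-\gamma_v(g_v|\xi)\big]+\big[\gamma_v(g_v|\xi)-Kg_v(\xi_v)\big]. \tag{8}$$

*Construction of $f_c$.* Order the children of $v$. Let $F_\alpha(z_\alpha)$ be the average of $\gamma_v(g_v|z)$ when the blocks before $\alpha$ are set to their values in $\xi$ and the blocks $\alpha'$ after $\alpha$ are drawn independently from $P_{\alpha'}(\cdot|\xi_v)$. Put $\bar F_\alpha=F_\alpha-P_\alpha(F_\alpha|\xi_v)$. The second bracket in (8) telescopes to $\sum_\alpha\bar F_\alpha(\xi_\alpha)$.

Let $c_1,\dots,c_r$ be the children of $\alpha$. The function $H=\phi_\alpha(\xi_v,\cdot)\bar F_\alpha$ has mean zero under $\mu_{c_1}\otimes\dots\otimes\mu_{c_r}$. Let $H_s$ be its average under this measure over all but the first $s$ coordinates, so that $H_0=0$ and $H_r=H$. Define

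$$f_{c_s}(a)=e^{-h_{c_s}(a)}\big[H_s(\xi_{c_1},\dots,\xi_{c_{s-1}},a)-H_{s-1}(\xi_{c_1},\dots,\xi_{c_{s-1}})\big].$$

Then $\nu_{c_s}(f_{c_s})=0$. Also $e^{h_{c_s}(\xi_{c_s})}=\phi_\alpha(\xi_v,\xi_\alpha)$ for every $s$. Hence

$$\sum_sR_{c_s}(f_{c_s})=H(\xi_\alpha)/\phi_\alpha(\xi_v,\xi_\alpha)=\bar F_\alpha(\xi_\alpha),$$

which proves (7).

*Property (i).* The messages and the initial vector $f$ use only states at depths $t$ and $n$. By induction, $f_v$ and $g_v$ use in addition only states at vertices other than $v$ whose depth is at most that of $v$.

*Property (ii).* Let $\Phi_\alpha=0$ and let $u$ be the parent of $\alpha$. Then $\gamma_u(\cdot|z)$ does not depend on $z_\alpha$, so $\bar F_\alpha=0$. The construction is linear, so all vectors below $\alpha$ vanish. States below $\alpha$ enter the rest of the construction in only two ways. One is the message from $\alpha$, which equals $1$ whether (2) starts at depth $t$ or $n$. The other is the value or law of the block $z_\alpha$ in $\gamma_u$, which is irrelevant.

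*Property (iii).* The messages are tame, and so are $f$, $h_v$ and $P_\alpha$. By Proposition 4 the matrix $K$ is tame. Each derivative of $(1-K)^{-1}$, taken modulo constants, is a sum of products of this inverse and derivatives of $K$. The bound $2e^W$ and (5) show that the inverse is tame. Thus $g_v$ is tame when $f_v$ is.

Next, $F_\alpha(z_\alpha)$ is the scalar product of $g_v$ with a vector of the form in Proposition 4, in which some of the laws are point masses. So it is tame, and hence so is each $f_c$. At most $n$ such steps lead from the root to any vertex. □

We can now prove that $p$ approximately satisfies the DLR equation of the computation tree.

**Theorem 1.** *Under* (H), *for every node $i$ and every $n\ge1$,*

$$\mathbb E\big|p_i-\langle b_i^{(n)}[x]\rangle\big|^2\le C\Lambda_i,\qquad \big|\mathbb E\big(p_i-\langle b_i^{(n)}[x]\rangle\big)\big|\le C\Lambda_i . \tag{9}$$

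*Moreover, for $t\le n$,*

$$\big|\mathbb E\big\langle(\delta_{x_i}-b_i^{(t)}[x])\cdot b_i^{(n)}[x]\big\rangle\big|\le C\Lambda_i . \tag{10}$$

*The constant depends only on $n,q,k,M,L$.*

*Proof.* Let $R$ be the left side of (6), and consider the term of a vertex $v$ with label $j$. Let $\xi'$ be obtained from $x\circ\ell$ by giving the state $o$ to every vertex labelled $j$. Then $g_v[\xi']$ does not depend on $x_j$. By (3), we may replace $g_v[x\circ\ell]$ with $g_v[x\circ\ell]-g_v[\xi']$ without changing $\langle R\rangle$.

Pass from $x\circ\ell$ to $\xi'$ by changing the vertices $v'$ labelled $j$ one at a time. By (i), the step $v'=v$ contributes nothing. We obtain

$$\langle R\rangle=\sum_{\pi=(v,v')}\langle D_\pi\rangle ,$$

where $\pi$ runs over a subset of $\mathcal P$. Here $D_\pi$ is the scalar product of $\delta_{x_j}-\gamma_j(\cdot|x)$ with the increment of $g_v$ caused by the change at $v'$.

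The vector $\gamma_j$ is tame by Proposition 3, so $D_\pi$ is tame by (iii). By (ii), $D_\pi$ vanishes if $\Phi_A=0$ for some $A\in S(\pi)$. Apply Proposition 2 to $D_\pi$ and to $\langle D_\pi\rangle\langle D_{\pi'}\rangle$, and then use Proposition 1:

$$|\mathbb E\langle R\rangle|\le C\sum_\pi w(S(\pi))\le C\Lambda_i,\qquad \mathbb E\langle R\rangle^2\le C\sum_{\pi,\pi'}w(S(\pi)\cup S(\pi'))\le C\Lambda_i .$$

Taking $t=n$ and letting $f$ run over the coordinate vectors gives (9). Taking $f=b^{(n)}[\xi]$ gives (10). □

The first consequence is a precise form of the observation that convergent beliefs are accurate. For a probability $\rho$ on $V$, put $d_\rho(b,b')=(\sum_i\rho_i|b_i-b_i'|^2)^{1/2}$.

**Corollary 1.** *Assume* (H). *Let $b^*$ be any family of beliefs computed from the potentials, for instance the limit of LBP. Put $\Delta_n=\max_xd_\rho(b^{(n)}[x],b^*)$. Then*

$$\mathbb E\big(d_\rho((p_i),b^*)-\Delta_n\big)_+^2\le C\sum_i\rho_i\Lambda_i .$$

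*If the potentials are deterministic, then $|p_i-b_i^*|\le\max_x|b_i^{(n)}[x]-b_i^*|+C\Lambda_i$.*

*Proof.* By convexity, $d_\rho(\langle b^{(n)}[x]\rangle,b^*)\le\Delta_n$. Now use the triangle inequality and (9). □

The second consequence needs no convergence assumption. When started from a Gibbs sample, the beliefs cannot keep oscillating during the period in which $C\Lambda_i$ is small.

**Corollary 2.** *Under* (H), *for $0\le t_0<\dots<t_r\le n$,*

$$\sum_{s=1}^r\mathbb E\big\langle|b_i^{(t_s)}[x]-b_i^{(t_{s-1})}[x]|^2\big\rangle\le1+C\Lambda_i .$$

*Proof.* Put $a_t=\mathbb E\langle|b_i^{(t)}[x]|^2\rangle\in[0,1]$, and let $t<t'\le n$. Apply (10) with $t'$ in place of $n$, at the two times $t$ and $t'$. Since the loop weight increases with $n$, we get $\mathbb E\langle b_i^{(t)}[x]\cdot b_i^{(t')}[x]\rangle=a_{t'}+O(\Lambda_i)$. The mean square difference is therefore $a_t-a_{t'}+O(\Lambda_i)$, and the sum telescopes. □

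We now turn to inference from data. Let the hidden states $X_j$ be independent, with arbitrary priors. Given $X$, draw the following observations independently.

- Each node has an observation $Y_j$ that depends only on $X_j$, through an arbitrary channel. It may be missing or exact.
- Each factor has an observation $Y_A$ with law $e^{\Phi_A(y,X_A)}Q_A(dy)$, where $Q_A$ is a probability measure.

We assume

$$|\Phi_A(y,z)|\le M,\qquad s_A:=\int\|\Phi_A(y,\cdot)\|^2\,Q_A(dy),\qquad\sum_{A\ni j}s_A\le L. \tag{11}$$

The posterior has the form (1), with $\phi_j=\mathbb P(X_j=\cdot\,|Y_j)$ and $\Phi_A=\Phi_A(Y_A,\cdot)$. Let $b_i^{(n)}$ be the belief of LBP started from the priors.

Consider also the same statistical model on $T$, with a fresh state and a fresh observation for each copy. Let $\mathcal Y$ consist of all its observations except those of the variable vertices at depth $n$. Let $X_\partial$ be the states of those vertices. The *boundary influence* is

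$$\Gamma_i^{(n)}=\mathbb E\big|\mathbb P(X_{\rm root}=\cdot\,|\,\mathcal Y,X_\partial)-\mathbb P(X_{\rm root}=\cdot\,|\,\mathcal Y)\big|^2 .$$

Comparing these two posteriors is a standard argument when the neighbourhood of $i$ is a tree [13]. The next theorem extends it to arbitrary graphs.

**Theorem 2.** *Assume* (11), *and compute $\Lambda_i$ from the weights $s_A$. Then*

$$\big(\mathbb E|p_i-b_i^{(n)}|^2\big)^{1/2}\le\big(\Gamma_i^{(n)}\big)^{1/2}+C\Lambda_i^{1/2}.$$

*Proof.* Since $\int e^{\Phi_A(y,z)}Q_A(dy)=1$, we have $|\int\Phi_A(y,z)Q_A(dy)|\le e^Ms_A/2$. Replacing $Q_A$ with the law of $Y_A$ given $X$ changes this integral by at most $e^Ms_A$. The conditional mean of $\|\Phi_A(Y_A,\cdot)\|^2$ is also at most $e^Ms_A$. So, conditionally on $X$ and the node observations, (H) holds with $w_A=3e^Ms_A$ and with $3e^ML$ in place of $L$.

Given the data $Y$, the true configuration $X$ has law $p$. Hence $\langle b_i^{(n)}[x]\rangle=\mathbb E(b_i^{(n)}[X]\,|\,Y)$. Theorem 1 and Jensen's inequality give

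$$\big(\mathbb E|p_i-b_i^{(n)}|^2\big)^{1/2}\le(\mathbb EF)^{1/2}+C\Lambda_i^{1/2},\qquad F=|b_i^{(n)}[X]-b_i^{(n)}|^2 .$$

It remains to show that $|\mathbb EF-\Gamma_i^{(n)}|\le C\Lambda_i$. This is a statement of state evolution type, as in [2, 10]. We prove it by a replacement argument.

Give every vertex of $G$ an independent *mark*. The mark of a node $j$ is $(X_j,Y_j)$. The mark of a factor $A$ is the vector $\omega_A=(\Phi_A(Y_A^z,\cdot))_{z\in E^A}$, where $Y_A^z$ is drawn from the law of $Y_A$ given $X_A=z$. Its weight is at most $Cs_A$, and the potential actually used is its block $z=X_A$.

By (2), $F$ is a function of marks placed on the vertices of $T$. If each vertex carries the mark of its label, the expectation is $\mathbb EF$. If each carries an independent copy, it is $\Gamma_i^{(n)}$.

We give the vertices independent copies one at a time. Consider the step at a vertex $u$ with label $e$. Let $\zeta$ be the shared mark and $\zeta'$ the new copy. Write $F(\eta;\eta')$ for the value when $u$ carries $\eta$ and the other untreated vertices labelled $e$ carry $\eta'$. By symmetry,

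$$\mathbb E[F(\zeta;\zeta)-F(\zeta';\zeta)]=\tfrac12\,\mathbb E[F(\zeta;\zeta)-F(\zeta';\zeta)-F(\zeta;\zeta')+F(\zeta';\zeta')].$$

Change the second argument one vertex $u'$ at a time. The bracket on the right becomes $\sum_{u'}D_{u,u'}$, where $D_{u,u'}$ is a second difference of $F$ in the marks at $u$ and $u'$.

Condition on all marks of variable vertices, including $\zeta,\zeta'$ if $e$ is a node. If $e$ is a factor, regard $(\zeta,\zeta')$ as a single vector. The children of each variable vertex use distinct vectors that form a star. So $D_{u,u'}$ is tame by the remark after Proposition 3.

For each $B\in S(u,u')\setminus\{e\}$, choose an ancestor of $u$ or $u'$ labelled $B$. If its mark is zero, $F$ does not depend on marks below it, and $D_{u,u'}=0$. If $e$ is a factor, $D_{u,u'}$ also vanishes at $(\zeta,\zeta')=0$. Proposition 2 now gives

$$|\mathbb ED_{u,u'}|\le C\prod_{B\in S(u,u')}s_B .$$

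Summing over $u$ and $u'$ with Proposition 1 completes the proof. □

## 5 Applications to Ising Models

We first consider binary synchronization on an arbitrary finite simple graph. The states $X_j=\pm1$ are independent and uniform, and each is revealed independently with probability $\varepsilon>0$. Each edge $jl$ reports a sign $Y_{jl}$ that equals $X_jX_l$ with probability $(1+\theta_{jl})/2$. The posterior is an Ising model with couplings $Y_{jl}\operatorname{artanh}\theta_{jl}$.

**Theorem 3.** *Suppose that $0\le\theta_{jl}\le\theta_0<1$ and $\sum_l\theta_{jl}^2\le L$ for all $j$. Compute $\Lambda_i$ from the weights $\theta_{jl}^2$. Then LBP started from uniform messages satisfies*

$$\big(\mathbb E|p_i-b_i^{(n)}|^2\big)^{1/2}\le(1-\varepsilon)^{n/2}+C\Lambda_i^{1/2}\le(1-\varepsilon)^{n/2}+C'\max_{jl}\theta_{jl},$$

*where $C$ and $C'$ depend only on $n,\theta_0,L$.*

*Proof.* Take $Q_{jl}$ uniform and $\Phi_{jl}(y,z)=\log(1+\theta_{jl}yz_jz_l)$. Then $|\Phi_{jl}|\le\theta_{jl}/(1-\theta_0)$. By Theorem 2 and Proposition 1, it suffices to prove $\Gamma_i^{(n)}\le(1-\varepsilon)^n$. We use the degradation method of Yu and Polyanskiy [21] and a comparison due to Evans *et al.* [9]. We include the argument because we need it uniformly over all trees.

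Call $|\mathbb E(X_v|\text{data})|$ the *reliability* of some data from the subtree of $v$. By spin-flip symmetry, the reliability $r$ is independent of $X_v$, and given $r$ the data are equivalent to one sign with correlation $r$ to $X_v$. Passing along an edge multiplies the reliability by $\theta$. By Bayes' rule, two conditionally independent sources combine to

$$r*s=\frac{r+s}{1+rs}\ \text{ with probability }\frac{1+rs}2,\qquad r*s=\frac{|r-s|}{1-rs}\ \text{ otherwise}.$$

The first value is at least the second. Hence for $t\ge0$,

$$\mathbb E(r*s-t)_+=\max\Big\{0,\ r-t,\ s-t,\ \frac{r+s-t(1+rs)}2\Big\}. \tag{12}$$

For random variables in $[0,1]$, write $U\preceq U'$ if $\mathbb E(U-t)_+\le\mathbb E(U'-t)_+$ for all $t\in[0,1]$. This implies the same inequality for every convex nondecreasing function. For $t\le1$, the right side of (12) is convex and nondecreasing in each of $r$ and $s$. So $*$ preserves $\preceq$ for independent arguments. Formula (12) also gives

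$$\lambda(r*s)\preceq(\lambda r)*(\lambda s)\qquad(0\le\lambda\le1), \tag{13}$$

since the two maxima differ only in that $t(1+rs)$ is replaced with $t(1+\lambda^2rs)$.

Let $r_v^+$ and $r_v$ be the reliabilities of the data in the subtree of $v$, with and without $X_\partial$. Put $\lambda_h=1-(1-\varepsilon)^h$. We claim that $\lambda_hr_v^+\preceq r_v$ at depth $n-h$. For $h=0$ this is trivial.

For the induction step write $\lambda=\lambda_{h-1}$ and $\lambda'=\lambda_h=\varepsilon+(1-\varepsilon)\lambda$. Let $N^+$ and $N$ be the combined reliabilities of the branches below $v$. Monotonicity and (13) give $\lambda N^+\preceq N$. The state of $v$ is revealed with probability $\varepsilon$, so for $t\le\lambda'$,

$$\begin{aligned}\mathbb E(\lambda'r_v^+-t)_+&\le\varepsilon(\lambda'-t)+(1-\varepsilon)\big[\lambda'-\lambda+\mathbb E(\lambda N^+-t)_+\big]\\&\le\varepsilon(1-t)+(1-\varepsilon)\,\mathbb E(N-t)_+=\mathbb E(r_v-t)_+ .\end{aligned}$$

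For $t>\lambda'$ the left side is zero. This proves the claim.

At the root we get $\mathbb Er^2\ge\lambda_n^2\,\mathbb E(r^+)^2$. By orthogonality of conditional expectations,

$$\Gamma_i^{(n)}=\tfrac12\big(\mathbb E(r^+)^2-\mathbb Er^2\big)\le\tfrac12(1-\lambda_n^2)\le(1-\varepsilon)^n .\qquad\square$$

In particular, take $\theta_{jl}=\beta/\sqrt d$ on a graph of maximum degree at most $d$. For every fixed $\beta$ and every $\varepsilon>0$,

$$\lim_{n\to\infty}\ \limsup_{d\to\infty}\ \sup_{\text{graphs}}\ \max_i\ \mathbb E|p_i-b_i^{(n)}|^2=0 .$$

The supremum includes complete graphs, hypercubes, high-dimensional tori and geometric graphs, with no relation between the degree and the number of nodes.

Our second example shows that the power of $\Lambda_i$ in (9) cannot be improved. Take an Ising model on a cycle of length $n\ge3$, with couplings $J_e$ and a field $h\ne0$ at $i$ only. Put $\tau=\prod_e\tanh J_e$. The exact magnetization at $i$ is $m=\tanh h$.

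The computation tree consists of two paths, each ending at a copy of $i$. So $b_i^{(n)}[x]$ has magnetization $\tanh(h+2x_i\operatorname{artanh}\tau)$, whose Gibbs average is

$$m+2\tau m(1-m^2)+O(\tau^2).$$

Let $\theta\to0$. For independent symmetric couplings $J_e=\pm\theta$, the mean square error and $\Lambda_i$ both have order $\theta^{2n}$. For deterministic couplings $J_e=\theta$, the error and $\Lambda_i$ both have order $\theta^n$.

## 6 Conclusion and Remarks

Under (H), the exact marginals on any factor graph are averages of beliefs on the computation tree, up to an error governed by the loop weight. The accuracy of LBP therefore splits into two questions: whether the loops are light, and whether the tree forgets its boundary. For data drawn from the model, only the true boundary states matter. The results include higher-order potentials, an extension that Taga and Mase [18] proposed.

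We end with three remarks. First, the proof gives constants that grow rapidly with $n$. The bounds are uniform in the graph, but they are not numerically useful for small networks. We do not prove that LBP converges on a fixed network as $n\to\infty$.

Second, the interaction potentials must be bounded. This excludes hard constraints such as exact parity checks, as well as untruncated Gaussian noise. The one-body functions are unrestricted.

Third, a small boundary influence is a sufficient condition in Theorem 2, and we do not claim that it is necessary. Theorem 1 and Corollary 2 remain valid when it fails.
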